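# Rigidity for Rate-Distortion: When the Curve Determines a Finite Source and Its Test Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rate-distortion curve is a single function of one variable, and appears to forget most of the problem that produced it. We show that on finite alphabets it typically forgets very little. Fix any distortion measure that vanishes exactly when a letter is reproduced correctly, such as the Hamming distortion or any finite metric. For almost every source on $N$ letters, no finite problem with fewer source letters has the same curve, and every finite problem with $N$ source letters and the same curve has the same source, up to relabeling. Nothing is assumed about the distortion measure of the second problem.

Among problems whose distortion entries are linearly independent over $\mathbb Q$, more is true, and for every source. Any strictly convex piece of the curve determines the source and the distortion columns in use there, up to relabeling and adding constants to rows. If the source probabilities are distinct and the curve is non-trivial, then the whole curve determines the optimal test channel at all but finitely many slopes.

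The proofs combine implicit derivatives with respect to the source, Ax's theorem on exponentials, and an analysis of bifurcations.

## 1 Introduction

The limits of lossy compression are given by the rate-distortion function of Shannon [13]. Formally, let $\mathcal X$ and $\hat{\mathcal X}$ be finite source and reproduction alphabets, of sizes $N\ge2$ and $M$. A *rate-distortion* (RD) *problem* $(p,d)$ consists of a strictly positive distribution $p$ on $\mathcal X$ and a real $N\times M$ matrix $d$. Its curve is

$$R(D):=\min_{q(\hat x|x)}\big\{I(X;\hat X):\ \mathbb E\,d(X,\hat X)\le D\big\}.\tag{1.1}$$

Work on (1.1) usually runs from the problem to the curve, whether by closed forms [4, 15], by the Blahut-Arimoto algorithm [5], or by root tracking [1]. The point of departure of Agmon [1] is that the curve hides the trajectory of optimal test channels. That trajectory is analytic between bifurcations, and so can be extrapolated from implicit derivatives once the problem is known. We ask the opposite question: how much is really hidden? Call two finite problems *twins* if they have the same curve. Must twins have the same source, or the same test channels?

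There are reasons for doubt. Under the Hamming distortion, the low-distortion part of the curve depends on the source only through its entropy. A would-be twin may use arbitrarily many reproduction letters, with freely chosen distortions, to imitate the curve piece by piece. And every problem has twins on larger source alphabets.

Nevertheless, for almost every source, a twin with a different source must have a larger source alphabet (Theorem 1). This holds for every distortion matrix, provided that the optimal solution uses $N$ affinely independent reproduction letters on some interval of slopes. The proviso is automatic when $d\geq 0$ vanishes exactly on correct reproductions. When both distortion matrices have rationally independent entries, one strictly convex piece of the curve determines the source and the test channels along it (Theorem 2). The pieces can be glued when the source probabilities are distinct (Theorem 3).

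The intuition is as follows. If many sources had twins, then the twin could be chosen to vary analytically with the source, and we could differentiate the equality of the two curves. The result mixes three kinds of functions of the slope $\beta$: algebraic functions of the exponentials $e^{-\beta d(x,\hat x)}$, their logarithms, and $\beta$ itself. By a theorem of Ax [3], these kinds cannot cancel one another. This pins down the twin except in directions, such as those of the Hamming example, that are seen only through the positions of bifurcations. We then show that a bifurcation which moves with the source and produces a corner must be a cluster-vanishing one, in the sense of [1, 2], for the twin as well. This supplies the missing equations.

We are unaware of earlier results that determine a general finite source from its RD curve. The closest in spirit is due to O'Hara [12]. He shows that a finite metric space with rationally independent distances is determined by its magnitude function, which is built from the same matrix $e^{-\beta d}$. His proof reads the distances off an expansion at $\beta\to\infty$. Here there is also an unknown source and a minimization, and Theorem 1 assumes no independence. It is classical that a distortion measure can be recovered from an optimal test channel, e.g., [10, 15], whereas we are given only the curve. Dembo and Kontoyiannis [7] prove a rigidity statement of another kind, for problems whose tilted information is constant. The algebraic nature of the optimality equations is familiar from likelihood estimation in linear models [6].

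The paper has three parts. Part I states the results and shows their limits. Part II develops the tools, and Part III completes the proofs.

**Notations.** Logarithms are natural. Products, quotients, logarithms and exponentials of vectors and matrices are entrywise, except for matrix-vector products, and $\langle\cdot,\cdot\rangle$ is the usual scalar product. A vector is *tangent* if its coordinates sum to zero, and $\partial_v$ is the derivative with respect to the source along a tangent vector $v$. "Null" and "almost every" refer to Lebesgue measure on the simplex. "Linear in $\beta$" means a constant multiple of $\beta$. For $S\subseteq\hat{\mathcal X}$, the matrix $d_S$ consists of the columns in $S$. Quantities of a second problem carry a tilde.

# Part I. What the rate-distortion curve determines

Section 2 recalls the structure of RD solutions. Section 3 states the results, followed by three examples.

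## 2 Arcs of an RD problem

For $\beta>0$, put $K:=e^{-\beta d}$. The *free energy* is [4, 5]

$$F(\beta):=\min_D\big(R(D)+\beta D\big)=\min_{r}\ -\sum_x p_x\log (Kr)_x,\tag{2.1}$$

where $r$ ranges over the distributions on $\hat{\mathcal X}$. The functions $F$ and $R$ determine each other. If two curves share a strictly convex piece, then their free energies agree on the corresponding interval of slopes.

By strict concavity of the logarithm, the *partition function* $Z:=Kr$ is the same for all minimizers, and hence continuous in $\beta$. Write $f:=-\log Z$. Then $F=\langle p,f\rangle$, and $f\to0$ as $\beta\to0$. The test channel of a minimizer is $q(\hat x|x)=r_{\hat x}K_{x\hat x}/Z_x$. A distribution $r$ is a minimizer if and only if

$$\sum_x p_xK_{x\hat x}/Z_x=1\tag{2.2}$$

on its support, with the left-hand side at most $1$ elsewhere. Equation (2.2) is the fixed-point equation of Blahut-Arimoto.

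The minimizers form a polytope. We call the supports of its vertices *regular* at $\beta$. Equivalently, $S$ is regular if it is the support of a minimizer and the columns of $K_S$ are affinely independent. By (2.2) these columns lie on a hyperplane that misses the origin, so they are linearly independent and $|S|\le N$.

An *arc* is an open interval of $\beta$ values, together with a support $S$ that is regular throughout. We write $k:=|S|$. Finitely many arcs cover all but finitely many $\beta>0$ (Section 4). An arc is *full* if $k=N$. On a full arc, (2.2) determines $u:=p/Z$ from $K_S$ alone, so

$$f=-\log p+\log u(\beta),\qquad\text{with } u \text{ independent of } p.\tag{2.3}$$

Call $d$ *faithful* if $\mathcal X\subseteq\hat{\mathcal X}$, $d\ge0$, and $d(x,\hat x)=0$ exactly when $\hat x=x$. Every source then has a full arc. Indeed, take $S=\mathcal X$ and let $\beta\to\infty$. Then $K_S$ tends to the identity, $u$ to the all-ones vector, and $r=K_S^{-1}(p/u)$ to $p$. For the remaining letters, the left-hand side of (2.2) tends to $0$.

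A *row shift* replaces $d(x,\hat x)$ by $d(x,\hat x)+c_x$. It leaves the minimizers and test channels unchanged, and adds $\beta c$ to $f$. It is *centered* if $\langle p,c\rangle=0$. Relabelings and centered row shifts do not change the curve.

## 3 Main results

### 3.1 The source

**Theorem 1 (The curve determines the source).** *Fix any real $N\times M$ matrix $d$. The following holds for almost every $p$. Suppose that $(p,d)$ has a full arc, as it always does when $d$ is faithful. Let $(\tilde p,\tilde d)$ be any finite problem with the same curve. Then $\tilde N\ge N$. If $\tilde N=N$, then after a relabeling of its source letters and a centered row shift,*

$$\tilde p=p\qquad\text{and}\qquad\tilde Z(\beta)=Z(\beta)\ \text{ for every }\beta>0.$$

The exceptional set depends only on $d$. If we consider only twins with a bounded number of reproduction letters, for instance $\tilde d=d$, then it is also nowhere dense, by Theorem 6(b) below. The conclusion then holds on an open dense set of sources.

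The optimality conditions give $f_x/\beta\to\min_{\hat x}d(x,\hat x)$ as $\beta\to\infty$. So no row shift is needed if both matrices are normalized to have row minima zero. In that case the two problems have the same tilted information $f_x-\beta D$. Hence they also have the same dispersion, which is its variance [11].

### 3.2 The distortion matrix and the test channels

Call $d$ *generic* if its entries are linearly independent over $\mathbb Q$. Almost every matrix is generic.

**Theorem 2 (One arc determines the reduced problem).** *Let $d$ be generic and $p$ any source. Let $B$ be an arc of $(p,d)$ with support $S$ of size $k\ge2$. Let $(\tilde p,\tilde d)$ be any finite problem for which $B$ is an arc, with support $\tilde S$ of size $\tilde k$, and suppose that $\tilde F=F$ on $B$. Then*

$$\tilde N(\tilde k-1)\ge N(k-1).$$

*If equality holds, then $(\tilde p,\tilde d_{\tilde S})$ is obtained from $(p,d_S)$ by relabeling both alphabets and a centered row shift. Equality holds in each of the following cases:*

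*(i) $\tilde d$ is generic;*

*(ii) $\tilde N\le N$, and $p$ lies outside a null set that depends only on $d$.*

**Theorem 3 (The curve determines the trajectory).** *Let $d$ be generic, let the probabilities $p_x$ be distinct, and suppose that $R\not\equiv0$. Let $(\tilde p,\tilde d)$ be a twin with distinct columns, satisfying (i) or (ii) of Theorem 2. Then after one relabeling of its source letters and one centered row shift, $\tilde p=p$, and the following holds for all but finitely many $\beta$. Each problem has a unique optimal test channel, the two channels use the same distortion columns, and they are equal once these columns are identified.*

Finitely many derivatives at a single point already suffice for Theorem 2.

**Corollary 4 (Derivatives at a point).** *For every $N$ there is an order $l(N)$ with the following property. When $\tilde N\le N$, the hypothesis "$\tilde F=F$ on $B$" of Theorem 2 may be replaced by equality of the derivatives of orders $0,\dots,l(N)$ at one point of $B$.*

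These are exact uniqueness statements. We claim neither a reconstruction algorithm nor stability under noise.

### 3.3 What the curve does not determine

*One arc need not suffice.* Under the Hamming distortion, $F(\beta)$ on the full arc is the entropy of $p$ minus $\log(1+(N-1)e^{-\beta})$. The proof of Theorem 1 must therefore pass through the bifurcations.

*Larger twins always exist.* Given $(p,d)$, let a new source emit a blank with probability $1/2$, and otherwise two independent letters drawn from $p$. Reproduce it by pairs of letters, charging nothing for a blank and the sum of the two distortions otherwise. Its free energy is $\frac12\cdot2F=F$.

*The hypothesis of a full arc cannot be dropped.* Take the source letters $(1,*),(2,*),(1,1),(1,2)$, with probabilities $p_1,\dots,p_4$, and $\hat{\mathcal X}=\{1,2\}^2$. Let $d$ count wrong coordinates, with $*$ matching anything. For $b=1,2$, the ratio $Z_{(1,b)}/Z_{(1,*)}$ is the binary Hamming partition function of some distribution on the second coordinate. Product marginals let us choose that distribution independently of the first coordinate's. Hence

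$$F=F_2(p_1+\mu,\ p_2)+F_2(p_3,p_4),\qquad\mu:=p_3+p_4,$$

where $F_2$ is (2.1) for the binary Hamming distortion with unnormalized weights. Since $F_2$ is symmetric, every source with $p_2>\mu$ has the twin $(p_2-\mu,\ p_1+\mu,\ p_3,\ p_4)$, under the same matrix.

# Part II. The ideas underlying rigidity

Section 4 collects the results we borrow. Section 5 calculates the derivatives of an RD root with respect to the problem's data. Sections 6 and 7 apply them to an analytic family of twins, first along an arc and then across a bifurcation.

## 4 Preliminaries: exponentials and definable sets

**Theorem 5 (Ax [3, Theorem 3]).** *Let $y_1,\dots,y_m$ be analytic functions on a ball in $\mathbb R^n$, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree over $\mathbb C$ at least $m$ plus the generic rank of the Jacobian matrix of the $y_i$.*

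A set is *definable* if it is described by a first-order formula over the reals, using $+,\ \cdot,\ <,\ \exp$ and real constants.

**Theorem 6 (Wilkie [14]; van den Dries and Miller [9]; see [8]).**

*(a) A definable subset of $\mathbb R$ is a finite union of points and intervals.*

*(b) A definable null subset of $\mathbb R^n$ is nowhere dense.*

*(c) If $W\subseteq\mathbb R^n\times\mathbb R^m$ is definable and its projection to $\mathbb R^n$ is not null, then $W$ contains the graph of an analytic map defined on a ball.*

Part (c) combines definable choice with analytic cell decomposition. For given alphabet sizes, $F$, $Z$ and the regularity of a support are definable in $(p,d,\beta)$. By (a), the set of $\beta$ at which a given support is regular is a finite union of points and intervals.

We also use the *Jacobian criterion*. If a tuple solves a square system of rational equations over a field of characteristic zero, with non-zero Jacobian determinant, then it is algebraic over that field. For, every derivation over the field must annihilate it.

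The next lemma is the form in which we use Ax's theorem; its proof is in Section C. "Meromorphic" means a quotient of analytic functions.

**Lemma 7 (Logarithms are independent).** *Let $U\subset\mathbb R^n$ be a ball with coordinates $s$, and let $b_1,\dots,b_h$ be real analytic functions on $U$. Suppose that for each $j$ there are $\mathbb Q$-independent reals $\lambda_1,\lambda_2,\dots$ such that $e^{\lambda_1b_j},e^{\lambda_2b_j},\dots$ are algebraically dependent over $\mathbb C(s)$. Let $\mathbb F$ be the field of meromorphic functions on $U$ that are algebraic over*

$$\mathbb C\big(s,\ e^{\lambda b_j}:\ \lambda\in\mathbb R,\ 1\le j\le h\big).$$

*If real analytic functions $\ell_1,\dots,\ell_m$ with $e^{\ell_i}\in\mathbb F$ are linearly independent over $\mathbb R$ modulo constants, then they are algebraically independent over $\mathbb F$.*

On an interval of $\beta$ values, let $\mathbb A$ be the field of meromorphic functions that are algebraic over $\mathbb C(e^{\lambda\beta}:\lambda\in\mathbb R)$.

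**Corollary 8.** *Let $\alpha_0,\alpha_1\in\mathbb A$. If $\alpha_0+\beta\alpha_1$ is a real linear combination of logarithms of positive elements of $\mathbb A$, then $\alpha_0$ and $\alpha_1$ are constant. In particular, $\alpha_0+\beta\alpha_1=0$ implies $\alpha_0=\alpha_1=0$.*

*Proof.* Apply Lemma 7 with $s=e^\beta$ and $b_1=\beta$. Extend $\beta$ to a basis, modulo constants, of the span of $\beta$ and the given logarithms, and compare coefficients. ∎

## 5 Implicit derivatives with respect to the source and the distortion

Let $\xi$ be an $N\times k$ matrix such that $K=e^{-\xi}$ has affinely independent columns. A *root* is a vector $r\in\mathbb R^k$ with sum $1$ and $Z=Kr>0$, which satisfies (2.2) for all $k$ letters. We allow coordinates of $r$ to be zero or negative. A root is a critical point of the strictly convex function $-\langle p,\log Kr\rangle$ on the vectors of sum $1$, and the Hessian there is positive definite. It is therefore unique, and continues analytically in $(p,\xi)$.

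At a root, put

$$G(p,\xi):=\langle p,f\rangle,\qquad P_{x\hat x}:=p_xr_{\hat x}K_{x\hat x}/Z_x,\qquad H(v):=\partial_v^2G.$$

Since $r$ is critical, $\partial_vG=\langle v,f\rangle$ and $\partial G/\partial\xi=P$. On an arc, $F(\beta)=G(p,\beta d_S)$, and $P$ is the optimal joint distribution. Let $\mathcal P$ be the affine space of $N\times k$ matrices with row sums $p$. Its dimension is $N(k-1)$.

**Lemma 9 (Derivatives at a root).**

*(a) The root is algebraic over the field generated by the entries of $p$ and $K$. The partial derivatives of $r,Z,P$, and those of $G$ of order at least two, are rational functions of $(p,K,r)$.*

*(b) The map $v\mapsto\partial_vr$ is onto the tangent vectors of $\mathbb R^k$, and $H(v)=-\sum_xp_x(\partial_vf_x)^2$. Hence $H$ has rank $k-1$. If $k=N$, then $H(v)=-\sum_xv_x^2/p_x$.*

*(c) If $r>0$, then the $\xi$-Hessian of $G$ is negative semidefinite, and vanishes exactly on row shifts. Hence $\xi\mapsto P$ is a submersion into $\mathcal P$.*

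*Proof.* Part (a) follows from the Jacobian criterion and implicit differentiation.

For (b), let $V$ be the span of the differences of columns of $K$. By (2.2), $\sum_xp_x\delta_x/Z_x=0$ for $\delta\in V$. Differentiating,

$$\sum_x\frac{v_x\delta_x}{Z_x}=\sum_x\frac{p_x\delta_x\,\partial_vZ_x}{Z_x^2}\qquad(\delta\in V).\tag{5.1}$$

This determines $\partial_vZ\in V$. Given $\delta^0\in V$, the tangent vector $v=p\delta^0/Z$ yields $\partial_vZ=\delta^0$, proving surjectivity. Setting $\delta=\partial_vZ$ in (5.1) gives the formula for $H(v)=\langle v,\partial_vf\rangle$. The case $k=N$ follows from (2.3).

For (c), write (2.2) as $\sum_xp_xe^{f_x-\xi_{x\hat x}}=1$. Differentiate twice along a direction $\eta$ of $\xi$, multiply by $r_{\hat x}$, and sum over $\hat x$. This gives

$$G''=\langle p,f''\rangle=-\sum_{x,\hat x}P_{x\hat x}\,(f'_x-\eta_{x\hat x})^2 .$$

So $G''=0$ only if $\eta$ is constant along rows. Conversely, row shifts change $G$ linearly. The Hessian is the differential of $P$, so its image consists of all matrices with zero row sums. ∎

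In particular, along an arc, $Z$, $P$ and all the second derivatives of $G$ belong to $\mathbb A$.

## 6 Families of twins along an arc

Fix $d$. Let $U$ be a ball of sources, and let $p\mapsto(\tilde p(p),\tilde d(p))$ be analytic on $U$. Write $J$ for the differential of $p\mapsto\tilde p$, acting on tangent vectors. Our first observation is that the twin gains almost nothing by adapting its distortion matrix to the source.

**Proposition 10 (The twin's matrix is constant up to row shifts).** *Let $B(p)$ be an interval whose endpoints vary continuously with $p\in U$. Suppose that it is an arc of both problems, with fixed supports $S$ and $\tilde S$, and that $\tilde F=F$ on it. Then $\tilde d_{\tilde S}(p)$ is a row shift of a matrix $d^*$ that does not depend on $p$.*

*Consequently, there is an analytic function $\psi$ on $U$ such that, with $\tilde f$ and $\tilde H$ computed for $(\tilde p,\beta d^*)$,*

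$$G(p,\beta d_S)=G(\tilde p,\beta d^*)+\beta\psi(p),\tag{6.1}$$

$$\langle v,f\rangle=\langle Jv,\tilde f\rangle+\beta\,\partial_v\psi,\tag{6.2}$$

$$H(v)-\tilde H(Jv)=\langle\partial_v^2\tilde p,\tilde f\rangle+\beta\,\partial_v^2\psi.\tag{6.3}$$

*If $J$ is constant, then $H(v)=\tilde H(Jv)$.*

*Proof.* Fix a tangent vector $v$, and put $\eta:=\partial_v\tilde d_{\tilde S}$. For the moment, compute the twin's quantities with its actual matrix. Differentiating $F=\tilde F$ at fixed $\beta$ gives

$$\langle v,f\rangle-\langle Jv,\tilde f\rangle=\beta\langle\eta,\tilde P\rangle.$$

By Corollary 8, $\langle\eta,\tilde P\rangle$ does not depend on $\beta$. Neither, then, does its derivative along $v$. That derivative equals

$$\langle\partial_v\eta,\tilde P\rangle+\big\langle\eta,\tfrac{\partial\tilde P}{\partial\tilde p}Jv\big\rangle+\beta\,G_{\xi\xi}(\eta,\eta),$$

where the Hessian is evaluated at the twin's root. The first two terms and $G_{\xi\xi}(\eta,\eta)$ lie in $\mathbb A$. So $G_{\xi\xi}(\eta,\eta)=0$ by Corollary 8, and $\eta$ is a row shift by Lemma 9(c).

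This holds for every $p$ and $v$, which proves the first claim and (6.1). Differentiating (6.1) gives (6.2) and (6.3). If $J$ is constant, then $\partial_v^2\tilde p=0$, and Corollary 8 applied to (6.3) gives the last claim. ∎

## 7 Bifurcations in a family of twins

Suppose now that the two problems are twins for every $p\in U$, and that there are analytic *junctions*

$$0<\beta_1(p)<\dots<\beta_h(p)<\infty$$

which cut $(0,\infty)$ into arcs of both problems, with supports independent of $p$. We call this a *family of twins*. Proposition 10 applies on each arc.

The row shifts of adjacent arcs need not be related, since the twin might switch its entire support at a junction. The next lemma limits what such a switch can achieve. By a *corner* of a continuous function of $\beta$ we mean a jump of its derivative.

**Lemma 11 (Moving corners are cluster-vanishing).** *After shrinking $U$, every junction $\beta_j$ is of one of three types.*

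1. *Fixed: $\beta_j$ is constant.*
2. *Smooth: for no tangent $v$ does $\langle v,f\rangle$ have a corner at $\beta_j$.*
3. *Cluster-vanishing: $\langle v,f\rangle$ has a corner at $\beta_j$ if and only if $\partial_v\beta_j\ne0$. Moreover, in each of the two problems, the root of one adjacent arc continues analytically across the junction, and one of its coordinates vanishes at $\beta=\beta_j(p)$ for all $p\in U$.*

*Proof.* Suppose that $\beta_j$ is not constant, and shrink $U$ so that its differential never vanishes. By Proposition 10, the four adjacent support matrices, two for each problem, are constant up to row shifts. So their exponentiated columns are affinely dependent only on a fixed discrete set of $\beta$ values. Shrink $U$ so that $\beta_j(U)$ avoids this set.

By continuity of the partition functions, each of the four roots has a limit at the junction, and this limit is a root. Hence all four continue analytically across the junction. Let $F^-$ and $F^+$ be the resulting continuations of the free energy, from the left and from the right. They are the same for both problems.

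Put $\Phi:=F^+-F^-$. On the hypersurface $\beta=\beta_j(p)$ we have $\Phi=0$, and also $\partial_v\Phi=\langle v,f^+-f^-\rangle=0$. Differentiating $\Phi(p,\beta_j(p))=0$ therefore gives $\partial_\beta\Phi=0$ there. Differentiating this in turn,

$$\partial_\beta\langle v,f^+-f^-\rangle=-\partial^2_\beta\Phi\cdot\partial_v\beta_j\qquad\text{at }\beta=\beta_j(p).\tag{7.1}$$

If $\partial_\beta^2\Phi$ vanishes identically on the hypersurface, then the junction is smooth. Otherwise, shrink $U$ so that it never vanishes there. Then (7.1) gives the claim about corners.

In this last case $\Phi$ has the same strict sign on both sides of the junction. Say $F^+<F^-$; the other case is symmetric. Consider the root of the right arc, in either problem. If all its coordinates were positive at $\beta_j$, then slightly to the left it would still be a distribution. Its value in (2.1) would be $F^+<F^-=F$, which is impossible. So the product of its coordinates vanishes on the hypersurface. By analyticity, one coordinate vanishes there identically. ∎

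# Part III. Proofs and technical details

## A Proof that the curve determines the source, Theorem 1

Suppose that the conclusion fails on a set of sources that is not null. A failure is witnessed by a twin with $\tilde N\le N$ and a common subdivision of $(0,\infty)$ into arcs, one of which is full for $(p,d)$. There are countably many choices of alphabet sizes, number of arcs and supports. For each choice, the set of tuples $(p,\tilde p,\tilde d,\beta_1,\dots,\beta_h)$ that witness a failure is definable.

By Theorem 6(c), there is a family of twins on a ball $U$, for which the conclusion fails at every point. We shrink $U$ freely. In particular, we assume that Lemma 11 holds, and that the $j$-th arc contains a fixed interval $B_j$ for all $p\in U$. We shall show that the conclusion holds on a smaller ball.

### A.1 The twin has as many source letters

**Lemma 12.** *There is no nowhere-vanishing analytic tangent field $m(p)$, on any ball in $U$, such that $\langle m(p),f(p,\beta)\rangle$ is affine in $\beta$ on each of the intervals into which the fixed junctions cut $(0,\infty)$.*

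*Proof.* Such a function is continuous in $\beta$ and tends to $0$ at $\beta=0$. So it equals

$$L:=\gamma_0(p)\beta+\sum_{j\ \text{fixed}}\gamma_j(p)\max(\beta-\beta_j,0),$$

with analytic coefficients. Differentiating along $m$, at a fixed $\beta$ inside an arc, gives

$$H(m)=\partial_mL-\langle\partial_mm,f\rangle.$$

By Corollary 8, $H(m)$ is constant in $\beta$ on each arc. The right-hand side is continuous in $\beta$ and tends to $0$ at $\beta=0$. Hence $H(m)=0$ on every arc. But on the full arc, $H(m)=-\sum_xm_x^2/p_x<0$. ∎

Suppose that $J$ is nowhere injective. On a ball where its rank is maximal, its kernel contains a nowhere-vanishing analytic field $m$. By (6.2), $\langle m,f\rangle$ is linear in $\beta$ on each arc, and so by continuity on all of $(0,\infty)$. This contradicts Lemma 12. Thus $\tilde N=N$, and we may assume that $J$ is invertible on $U$.

### A.2 The twin's source is algebraic

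Let $\mathbb F$ be the field of Lemma 7, with coordinates $s=(p_1,\dots,p_{N-1})$, and with the cluster-vanishing junctions as the functions $b_j$. We check that the lemma applies.

At such a junction, let $\rho(p,\beta)$ be the vanishing coordinate of the original problem's root. Let $\tilde\rho(\tilde p,\beta)$ be that of the twin's root, computed with its constant matrix $d^*$. Differentiating $\rho=\tilde\rho=0$ along the junction gives

$$\partial_v\rho+\partial_\beta\rho\;\partial_v\beta_j=0,\qquad\partial_{Jv}\tilde\rho+\partial_\beta\tilde\rho\;\partial_v\beta_j=0.\tag{A.1}$$

By Lemma 9(b), the first term of each equation is non-zero for some $v$. Therefore $\partial_\beta\rho\neq0$ and $\partial_\beta\tilde\rho\ne0$.

Let $\lambda_1,\lambda_2,\dots$ be a $\mathbb Q$-basis for the span of the entries of $d$. The non-zero function $\rho(p,\beta)$ is algebraic over the field generated by $s$ and the $e^{\lambda_i\beta}$. After clearing denominators, the constant term of its minimal polynomial is a non-zero polynomial in these variables, which vanishes wherever $\rho$ does. So the functions $e^{\lambda_i\beta_j(p)}$ are algebraically dependent over $\mathbb C(s)$, as Lemma 7 requires.

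By (A.1) and Lemma 9(a), the partial derivatives of $\beta_j$ lie in $\mathbb F$. Hence $\mathbb F$ is closed under differentiation.

**Lemma 13.** *After shrinking $U$, the coordinates of $\tilde p$ belong to $\mathbb F$.*

*Proof.* The twin's source satisfies two kinds of equations.

(I) For each arc $j$ and each fixed number $\beta\in B_j$, Equation (6.1) gives
$$\partial_\beta^2G(\tilde p,\beta d^*)=\partial_\beta^2G(p,\beta d_S).$$
The right-hand side is algebraic in $p$, and so lies in $\mathbb F$.

(II) For each cluster-vanishing junction, $\tilde\rho(\tilde p,\beta_j)=0$. The entries of $e^{-\beta_jd^*}$ lie in $\mathbb F$.

Regard these as equations in the unknown $\tilde p$, with $p$ and the $\beta_j$ held fixed. A tangent vector $w$ lies in the kernel of their differentials exactly when

$$\partial_\beta^2\langle w,\tilde f\rangle=0\ \text{ on every }B_j,\qquad\partial_w\tilde\rho=0\ \text{ at every cluster-vanishing junction}.\tag{A.2}$$

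Suppose that (A.2) has a non-zero solution at every $p\in U$. On a ball where these linear conditions have maximal rank, there is then a nowhere-vanishing analytic solution $w(p)$. Put $m:=J^{-1}w$.

By the first condition and (6.2), $\langle m,f\rangle$ is affine on every $B_j$, and hence on every arc. By the second condition and (A.1), $\partial_m\beta_j=0$ at every cluster-vanishing junction. By Lemma 11, $\langle m,f\rangle$ has corners only at fixed junctions. This contradicts Lemma 12.

So on some ball, $N-1$ of the equations (I) and (II) have independent differentials. Add the normalization $\sum_x\tilde p_x=1$. For each chosen equation, add the twin's root as a further unknown, together with the equations defining it. By Lemma 9(a), the result is a square system of rational equations over $\mathbb F$. Its Jacobian is non-singular, since each root is non-degenerate and the chosen differentials are independent. The Jacobian criterion completes the proof. ∎

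### A.3 The twin's source is a relabeling

By Lemma 13, the entries of $J^{-1}$ lie in $\mathbb F$. Fix a constant tangent vector $w$, and put $m:=J^{-1}w\in\mathbb F^N$. On the full arc, (2.3) and (6.2) give

$$-\langle m,\log p\rangle+\langle m,\log u(\beta)\rangle=\langle w,\tilde f(\beta)\rangle+\beta\,\partial_m\psi.$$

Divide by $\beta$, evaluate at two fixed numbers $\beta'\ne\beta''$ of this arc, and subtract. This eliminates $\psi$. The vectors $u(\beta')$ and $u(\beta'')$ are constant. The vectors $\tilde Z(\beta')$ and $\tilde Z(\beta'')$ are algebraic in $\tilde p$, so their entries lie in $\mathbb F$. We obtain

$$\sum_xm_x\log p_x=\alpha+\sum_ic_i\log z_i,\qquad\alpha,z_i\in\mathbb F,\quad c_i\in\mathbb R.\tag{A.3}$$

The $N$ functions $\log p_x$ are linearly independent modulo constants. Extend them to a basis, modulo constants, of the span of all the logarithms in (A.3). By Lemma 7 this basis is algebraically independent over $\mathbb F$. Comparing coefficients shows that every $m_x$ is constant.

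Hence $J$ is constant, and $\tilde p=Ap$ for an invertible matrix $A$ whose columns sum to $1$. By Proposition 10, $H(v)=\tilde H(Av)$ on the full arc. Comparing ranks by Lemma 9(b), this arc is full for the twin as well. Thus

$$\sum_x\frac{v_x^2}{p_x}=\sum_x\frac{(Av)_x^2}{(Ap)_x}$$

for every tangent $v$, as rational functions of $p$ on the hyperplane $\sum_xp_x=1$. Comparing poles, each $(Ap)_x$ is a multiple of a different coordinate of $p$. Since the columns of $A$ sum to $1$, it is a permutation matrix.

Relabel so that $\tilde p=p$, and let $\tilde f$ again refer to the twin's actual matrix. By (6.2), $\langle v,\tilde f-f\rangle$ is linear in $\beta$ on each arc, for every tangent $v$. Also $\langle p,\tilde f-f\rangle=\tilde F-F=0$. So on each arc $\tilde f-f=\beta c$, with $\langle p,c\rangle=0$. By continuity, $c$ is the same on all arcs. The centered row shift by $-c$ makes $\tilde Z=Z$.

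The conclusion of Theorem 1 therefore holds on a ball in $U$, which is the desired contradiction. ∎

## B Proofs for generic distortion matrices

### B.1 Leaving the line of slopes

For generic $d$, an identity along the line $\xi=\beta d_S$ extends to all nearby matrices.

**Lemma 14.** *Let $\lambda\in\mathbb R^n$ have $\mathbb Q$-independent coordinates. Let $\phi(\theta)$ be analytic on a ball centered on the line $\theta=\beta\lambda$, with first partial derivatives algebraic over $\mathbb C(e^{\theta_1},\dots,e^{\theta_n})$. If $\phi$ is affine along the line, then $\phi$ is affine.*

*Proof.* An analytic function that is algebraic over this field and vanishes on the line must vanish identically. Otherwise, the constant term of its minimal polynomial would give a polynomial relation among the $e^{\beta\lambda_i}$. There is none, since exponentials with distinct exponents are linearly independent.

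It follows that the derivative of $\phi$ in the direction $\lambda$, being constant on the line, is constant everywhere. So every $\partial\phi/\partial\theta_i$ is constant along the line, and hence constant everywhere. ∎

When $N\ge k\ge2$, the entries $P_{x\hat x}$ and the column sums $r_{\hat x}$ are non-constant affine functions on $\mathcal P$. No two of them are proportional, so they vanish on distinct hyperplanes. We use this twice below.

### B.2 Proof that one arc determines the reduced problem, Theorem 2

*The inequality.* Let $\lambda\in\mathbb R^n$ list a $\mathbb Q$-basis for the span of the entries of $d_S$ and $\tilde d_{\tilde S}$. There are linear maps $\xi(\theta)$ and $\tilde\xi(\theta)$, with rational coefficients, such that $\xi(\lambda)=d_S$ and $\tilde\xi(\lambda)=\tilde d_{\tilde S}$. Since $d$ is generic, $\xi$ is onto.

By Lemma 14, $G(p,\xi(\theta))-G(\tilde p,\tilde\xi(\theta))$ is affine in $\theta$. It vanishes on a segment of a line through the origin, so it is linear. The two terms therefore have the same Hessian. By Lemma 9(c), the rank of the first is $N(k-1)$, and that of the second is at most $\tilde N(\tilde k-1)$. This proves the inequality, and shows that $\tilde k\ge2$.

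*The case of equality.* The gradients satisfy

$$\xi^{\mathsf T}P=\tilde\xi^{\mathsf T}\tilde P+\text{const}.$$

The map $\xi^{\mathsf T}$ is injective. By the equality of ranks, $\tilde\xi^{\mathsf T}$ is injective on $\tilde{\mathcal P}$. As $\theta$ varies, $P$ covers an open subset of $\mathcal P$. So $\tilde P$ is the image of $P$ under an affine bijection $\mathcal P\to\tilde{\mathcal P}$.

The mutual information of $P$ is $G-\langle\xi,P\rangle=G-\langle\theta,\nabla_\theta G\rangle$. This expression is unchanged by adding a linear function of $\theta$ to $G$. So $P$ and $\tilde P$ have equal mutual information, and on an open subset of $\mathcal P$,

$$\sum P\log P-\sum r\log r=\sum\tilde P\log\tilde P-\sum\tilde r\log\tilde r+\text{const}.$$

For an affine function $\ell$, the Hessian of $\pm\ell\log\ell$ is $\pm(d\ell)^2/\ell$. Comparing poles, the affine functions on the two sides match in proportional pairs. The factors are positive, since the functions are positive on our open set. Comparing coefficients, each factor is $1$ and the signs agree. Thus the entries of $\tilde P$ are those of $P$ in some order, and likewise for $\tilde r$ and $r$.

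This bijection respects rows, because the rows are the minimal non-empty sets of entries whose sum is constant. It respects columns, because a column is the only choice of one entry from each row whose sum is the given $r_{\hat x}$. After relabeling, $\tilde P=P$, and in particular $\tilde p=p$. Since

$$\beta d(x,\hat x)-f_x=-\log\frac{P_{x\hat x}}{p_xr_{\hat x}},\tag{B.1}$$

the matrices $d_S$ and $\tilde d_{\tilde S}$ differ by a row shift. It is centered because $\tilde F=F$.

*Case (i).* Exchange the roles of the two problems to obtain the reverse inequality.

*Case (ii).* We first claim that $\langle v,f\rangle$ is affine on an interval of the arc only if $v=0$. By Lemma 14, we would have $\langle v,f\rangle=\langle b,\xi\rangle+\text{const}$ for all nearby matrices $\xi$, with $b$ a constant matrix. Considering row shifts shows that the row sums of $b$ are $v$. By (B.1), with $\xi$ in place of $\beta d$, the sum $\sum b_{x\hat x}\log(P_{x\hat x}/r_{\hat x})$ is constant on an open subset of $\mathcal P$. Comparing the poles of its differential gives $b=0$, and so $v=0$.

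Now suppose that strict inequality occurs, with $\tilde N\le N$, for a set of sources that is not null. We may shrink $B$ to have rational endpoints, and fix it along with the alphabet sizes and supports. Theorem 6(c) then gives a family as in Proposition 10.

By (6.2) and the claim, $J$ is injective. So $\tilde N=N$, and $J$ is invertible. By (6.3) and Corollary 8, $\langle\partial_v^2\tilde p,\tilde f\rangle$ is affine in $\beta$. Applying (6.2) and the claim to $J^{-1}\partial_v^2\tilde p$ shows that $\partial_v^2\tilde p=0$ for every $v$. Hence $J$ is constant, and $H(v)=\tilde H(Jv)$. Comparing ranks gives $\tilde k=k$, a contradiction. ∎

### B.3 Proof that the curve determines the trajectory, Theorem 3

For all but finitely many $\beta$, every support that is regular at $\beta$, in either problem, remains regular nearby. Take such a $\beta$, and any regular supports $S$ and $\tilde S$ there.

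If $|S|\ge2$, then Theorem 2 applies. Since the $p_x$ are distinct, the relabeling of source letters that it provides is always the same, and we perform it once and for all. This case does occur. Otherwise $F$ would be linear on every arc, hence linear, and $R\equiv0$.

If $|S|=1$, then the rate $F-\beta F'$ vanishes. The twin's test channel is then independent of $x$, so every column of $\tilde K_{\tilde S}$ equals $\tilde Z$. Thus $|\tilde S|=1$.

In both cases, the columns of $\tilde d_{\tilde S}$ are those of $d_S$, shifted by $c=(\tilde f-f)/\beta$, and $c$ is locally constant. By continuity, $c$ is constant on $(0,\infty)$. It is centered because $\tilde F=F$.

After removing this shift, every regular support of one problem at $\beta$ has the same columns as every regular support of the other. Since each matrix has distinct columns, each problem has only one regular support at $\beta$. Its polytope of minimizers is then a single point. The two reduced problems are identical, and so are their test channels. ∎

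### B.4 Proof that finitely many derivatives suffice, Corollary 4

For $l\ge1$, implicit differentiation expresses $F^{(l)}(\beta)$ on an arc as a polynomial that depends only on $l$, $N$ and $k$. Its variables are the entries of $p$, $d_S$, $K_S$, $r$ and $1/Z$, and the reciprocal of the determinant of the Hessian in $r$.

Regard these variables and their counterparts for the second problem as indeterminates. By Hilbert's basis theorem, the ideal generated by all the differences $F^{(l)}-\tilde F^{(l)}$ is generated by finitely many of them. Only finitely many sizes $k,\tilde k,\tilde N\le N$ are possible, so one order $l(N)$ serves for all. If the derivatives agree up to this order at a point, then they all agree there. By analyticity, $\tilde F=F$ on $B$. ∎

## C Proof that logarithms are independent, Lemma 7

Reorder so that $b_1,\dots,b_g$ is a basis, modulo constants, of the real span of the $b_j$. Translate the coordinates so that they are positive on $U$.

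An algebraic relation among the $\ell_i$ involves finitely many elements of $\mathbb F$. So we can choose a finite $\mathbb Q$-independent set $\Lambda\subset\mathbb R$ such that these elements and the $e^{\ell_i}$ are algebraic over

$$\mathbb F_0:=\mathbb C(s,\ e^y:y\in Y_0),\qquad Y_0:=\{\lambda b_j:\lambda\in\Lambda,\ j\le g\}.$$

Enlarge $\Lambda$ so that its rational span contains the exponents in the hypothesis. Then, for each $j\le g$, the functions $e^{\lambda b_j}$ with $\lambda\in\Lambda$ are algebraically dependent over $\mathbb C(s)$. Hence $\mathbb F_0$ has transcendence degree at most $n+|Y_0|-g$.

The set $Y_0$ is $\mathbb Q$-independent modulo constants. Choose a subset $Y_1$ of the functions $\ell_i$ and $\log s_i$ such that $Y:=Y_0\cup Y_1$ is a $\mathbb Q$-basis, modulo constants, of the span of $Y_0$ and all these functions. The Jacobian of $Y$ has rank $n$. By Theorem 5, $\mathbb C(Y,e^Y)$ has transcendence degree at least $|Y_0|+|Y_1|+n$.

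This field is algebraic over $\mathbb F_0(b_1,\dots,b_g,Y_1)$. Subtracting the two bounds shows that the $g+|Y_1|$ functions $b_1,\dots,b_g$ and $Y_1$ are algebraically independent over $\mathbb F_0$. The $\ell_i$ are affine combinations of these functions, with real coefficients and linearly independent linear parts. So they too are algebraically independent over $\mathbb F_0$, and over its algebraic closure. The supposed relation is therefore trivial. ∎
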